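# When Is the Private Estimation of All Quantiles Free?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the statistical models on which pure differential privacy is asymptotically free for estimating all quantiles at once. Privacy is called free when a private estimator matches the empirical distribution up to $o(n^{-1/2})$. Take an arbitrary model, enlarged by the large subpopulations of its pairwise mixtures. We prove that privacy is free for the quantiles of every real statistic if and only if the model has a dominating probability $\mu$ with $P(\log dP/d\mu>t)=o(1/t)$ uniformly. For a single distribution, this is exactly the condition under which the log-likelihood obeys the weak law of large numbers. When it holds, privacy is also free for every Vapnik–Chervonenkis class, the estimator can be a synthetic sample, and the privacy budget can tend to zero. Slower rates are characterized too: for $0<a\le1$, the rate $n^{-a/(a+1)}$ is attainable if and only if the tail can be made $O(t^{-a})$.

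## 1 Introduction

The error of a differentially private estimator usually has two parts. One is the sampling error, and the other is the price of privacy. When the second is negligible, classical large-sample inference applies to the private output without any correction.

Lalanne, Garivier and Gribonval (2023) studied this decomposition for many quantiles, with private data generation as a motivation. They analyzed the recursive exponential mechanism RecExp and a private histogram, for densities on $[0,1]$ that are bounded above and below. Some hypothesis is needed: no private mechanism estimates every distribution function uniformly (Bun et al., 2015). This article identifies the right one.

The answer is a tail condition on the log-likelihood. We say that a model $\mathcal P$ satisfies the *equipartition condition* if it is dominated by a probability $\mu$ such that

$$\lim_{t\to\infty}\ t\,\sup_{P\in\mathcal P}P\Big(\log\frac{dP}{d\mu}>t\Big)=0. \tag{E}$$

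For a single $P$ with density $p$, condition (E) holds if and only if $\frac1n\sum_i\log p(X_i)-c_n\to0$ in probability for some constants $c_n$. This follows from Feller (1971, §VII.7), since $P(\log p<-t)\le e^{-t}$. In particular, (E) is weaker than finite relative entropy.

### 1.1 Related work

On a finite ordered domain, many quantiles can be released with polylogarithmic rank error (Dwork et al., 2015; Kaplan et al., 2022; Imola et al., 2025), and the optimal error for prefix sums is now known (Bairaktari et al., 2026). Combined with a grid, such mechanisms give another route to our upper bounds for a single real statistic. Smith (2011) showed that privacy is free for a broad family of asymptotically normal estimators of finite dimension. Wasserman and Zhou (2010) studied the rates of private synthetic samples.

For general classes of queries, Blum et al. (2013) obtained a cube-root rate under pure privacy. Fitzsimons (2026) improved it to $\sqrt{\log|\mathcal X|\log|\mathcal F|/(n\epsilon)}$ for a finite domain $\mathcal X$ and a finite class $\mathcal F$; see also Zou (2026). Hardt and Rothblum (2010) and Haghtalab et al. (2020) replace the domain size by a bound on the density. Muthukrishnan and Nikolov (2012) use discrepancy to beat $n^{-1/2}$ for half-spaces under approximate privacy.

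Truncation does not reduce (E) to these results. Cutting the log-density at height $t$ can lose a mass of nearly $1/t$. Even a cost of $\sqrt{t/n}$ for the remaining part would then give only about $n^{-1/3}$.

Our proofs borrow several ideas:

- Scoring a candidate by a distance to well-behaved datasets comes from inverse sensitivity (Asi and Duchi, 2020) and robustness-to-privacy reductions (Asi et al., 2023; Hopkins et al., 2023).
- Our regular datasets are a relative of resilient ones (Steinhardt et al., 2018).
- Iterative private localization appears in Biswas et al. (2020).
- Lemma 3.3 uses a conditioning argument of Csiszár (1984), and Lemma 4.1 is a standard packing argument (Hardt and Talwar, 2010).

### 1.2 Contributions

The main result, Theorem 4.4, shows that (E) is necessary and sufficient for privacy to be free. No reference measure is assumed: the proof of necessity constructs one. The theorem also shows that quantiles are a universal test case. If privacy is free for the quantiles of every real statistic, then it is free for every VC class, such as the half-spaces of $\mathbb R^d$. Theorem 4.5 gives the corresponding equivalence for the rates $n^{-a/(a+1)}$.

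Sufficiency rests on a new mechanism, RefExp, and on a non-asymptotic bound for unbounded densities (Theorem 3.7). For the estimation of all quantiles, this bound is minimax optimal up to constants (Proposition 3.8). RefExp is not computationally efficient, and our results concern what is statistically possible.

## 2 Background

### 2.1 Differential privacy

The data lie in a standard Borel space $\mathcal X$, and $d_H$ is the Hamming distance on $\mathcal X^n$. A mechanism is $\epsilon$-DP if changing one entry multiplies the probability of any event by at most $e^\epsilon$ (Dwork et al., 2006). Budgets add up under adaptive composition. Mechanisms may depend on the data in a universally measurable way.

Let $\mathcal C$ be finite, and let the cost $D(x,\xi)$ change by at most 1 when one entry of $x$ changes. The exponential mechanism (McSherry and Talwar, 2007) draws $\xi\in\mathcal C$ with probability proportional to $e^{-\epsilon D(x,\xi)/2}$. It is $\epsilon$-DP. Its cost exceeds the minimum by $s$ or more with probability at most $|\mathcal C|e^{-\epsilon s/2}$.

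### 2.2 Empirical processes

Throughout, $\mathcal F$ is a countable class of Borel functions $\mathcal X\to[0,1]$. Measures are viewed as elements of $\ell^\infty(\mathcal F)$, with $\|\nu\|=\|\nu\|_{\mathcal F}=\sup_f|\nu f|$. We write $\bar x$ for the empirical measure of a list $x$. A *net* of radius $r$ for a set is a finite subset of $\ell^\infty(\mathcal F)$ that comes within $r$ of each of its elements.

For a Borel statistic $g:\mathcal X\to\mathbb R$, let $\mathcal F_g=\{\mathbf 1_{g\le t}:t\in\mathbb Q\}$. The associated norm is the Kolmogorov distance between laws of $g(X)$. When $g(X)$ has a continuous distribution function, it is the largest rank error over all quantiles.

The class $\mathcal F$ is *uniformly Donsker* if it is totally bounded in $L_2(Q)$ uniformly in $Q$, and

$$\lim_{\delta\to0}\limsup_{m\to\infty}\sup_Q\sqrt m\,\mathbb E_{Z\sim Q^m}\|\bar Z-Q\|_{\{f-f':\,Q(f-f')^2\le\delta^2\}}=0.$$

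Such a class satisfies, for some $w>0$,

$$\mathbb E_{Z\sim Q^m}\|\bar Z-Q\|\le w/\sqrt m\qquad\text{for all }Q\text{ and }m. \tag{1}$$

Taking $m=1$ and $Q$ uniform on two points shows that any two probabilities are then within $2w$ of each other.

The following known results are labelled as Facts.

**Fact 2.1 (VC classes).** A class of indicators of VC dimension at most $d$, with $d\ge1$, is uniformly Donsker and satisfies (1) with $w=O(\sqrt d)$ (van der Vaart and Wellner, 1996, §§2.6, 2.8, 2.14). For each $q_0<\frac12+\frac1{2d}$, every list of even length $m$ splits into two equal halves whose empirical measures are within $O(m^{-q_0})$ of that of the list (Matoušek et al., 1993).

**Fact 2.2 (Hoeffding, 1963).** For a sample $Z$ from a finite list $y$, the quantity $\mathbb E\|\bar Z-\bar y\|$ is no larger without replacement than with replacement. See van der Vaart and Wellner (1996, Proposition A.1.9).

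**Fact 2.3 (Daniels, 1945).** For the order statistics of $n$ independent uniform variables and $\beta\in(0,1)$, $\mathbb P(\exists s:U_{(s)}<\beta s/n)=\beta$.

## 3 Statistical utility of RefExp

Fix a probability $\mu$, and write $p=dP/d\mu$. For $L\ge1$, $M\ge0$ and $a>0$, define

$$\mathcal T(L,M,a)=\big\{P\ll\mu:\ P(\log p>L+t)\le(M/t)^a\text{ for all }t>0\big\}.$$

### 3.1 How to do without a bound on the density

We need short descriptions of every subsample of the data, including subsamples chosen adversarially. They will come from the balls $\mathcal K_K=\{Q:\mathrm{KL}(Q\|\mu)\le K\}$.

**Definition 3.1.** Let $\frac12\le q<1$. The class $\mathcal F$ has *type* $(q,w)$ if it satisfies (1) and if, for all $\mu$, $K\ge1$ and $H>0$, the ball $\mathcal K_K$ has a net of radius $w(K/H)^q$ and cardinality at most $e^H$.

**Lemma 3.2 (Types).** A class satisfying (1) has type $(\frac12,12w)$. A VC class of dimension at most $d$ has type $(q,w_q)$, for some $w_q$, whenever $\frac12\le q<\frac12+\frac1{2d}$.

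The next lemma is a dimension-free form of Sanov's theorem. Under (1), put

$$E(s,K)=\big\{y\in\mathcal X^s:\ \operatorname{dist}(\bar y,\mathcal K_{4K})>9w/\sqrt s\big\}.$$

**Lemma 3.3 (Large deviations).** If $s$ is a power of two and $K\ge1$, then $\mu^s(E(s,K))\le e^{-Ks}$.

Appendices A and B contain the proofs.

For the rest of Section 3, $\mathcal F$ has type $(q,w)$, we assume $q\ne\frac a{a+1}$, and $\beta\in(0,1)$. Constants $C,C_0,C_1$ depend only on $(q,a,\beta)$. If $q<\frac a{a+1}$, set $q'=q$. Otherwise, let $q'$ be the midpoint of $(\frac a{a+1},\min(a,q))$. In both cases $q'\le q$ and $q'<a$. Define

$$\lambda=1-q'\Big(1+\frac1a\Big)\ne0,\qquad\gamma=\frac12\min\Big\{\frac{1-q}2,\ |\lambda|,\ 1-\frac{q'}a\Big\},\qquad c=\frac{1-2^{-\gamma}}2 .$$

For $1\le s\le n$, let

$$K_s=C_0\big(L\log(en/s)+M(n/s)^{1/a}\big).$$

A dataset $x\in\mathcal X^n$ is *regular* if, for every $k\ge1$, every set of $2^k-1$ indices splits into blocks of sizes $1,2,\dots,2^{k-1}$ such that each block $T$, of size $s$ say, has $x_T\notin E(s,3K_s)$. Smaller blocks are thus allowed more relative entropy.

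**Lemma 3.4 (Samples are regular).** For a suitable $C_0\ge1$ and every $P\in\mathcal T(L,M,a)$, the sample $X\sim P^n$ is regular with probability at least $1-\beta/2$.

**Lemma 3.5 (Nets for subsamples).** Let $s$ be a power of two with $2\le s\le n+1$, let $u=s/n$, and let $H>0$. The set

$$\mathcal S_s=\Big\{\sum_{i\in T}\delta_{x_i}:\ x\text{ regular},\ |T|=s-1\Big\}$$

has a net of cardinality at most $e^H$ and radius

$$\rho(s,H)=Cw\Big[\sqrt s+s\,u^{-(1-q)/2}\Big(\frac LH\Big)^q+s\Big(\frac{Mu^{-1/a}}H\Big)^{q'}\Big].$$

Both lemmas are proved in Appendix C.

### 3.2 The mechanism

RefExp (refining exponential) maintains an estimate that would be accurate if fewer than $s_j$ records were changed. Each round halves $s_j$.

Its parameters are $\epsilon,\tau\in(0,1]$, a radius $r_0\ge0$, and a nonempty initial set $\mathcal C_0\subset\ell^\infty(\mathcal F)$ with $\log|\mathcal C_0|\le c\tau n\epsilon/8$. Put

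$$u_*=\Big(\frac M{n\epsilon}\Big)^{a/(a+1)}.$$

Let $s_{\min}$ be the least power of two that is at least $nu_*+C_1/\epsilon$, where $C_1\ge2$ is a large constant. If $s_{\min}>n$, RefExp returns $\mu$. Otherwise, let $s_0$ be the largest power of two not exceeding $\max(\tau n,s_{\min})$, and let $J=\log_2(s_0/s_{\min})$. For $0\le j\le J$, set

$$s_j=2^{-j}s_0,\qquad\epsilon_j=c\epsilon\big(2^{-\gamma j}+2^{-\gamma(J-j)}\big),\qquad H_j=\epsilon_js_j/4 .$$

Round $j$ has two steps.

1. Draw $\xi_j\in\mathcal C_j$ by the exponential mechanism with budget $\epsilon_j$ and cost
$$D_j(x,\xi)=\min\{d_H(x,x'):\ x'\text{ regular},\ \|\bar x'-\xi\|\le r_j\},$$
where $\min\emptyset=n+1$.
2. If $j<J$, take the net $\mathcal N_j$ of $\mathcal S_{s_j}$ given by Lemma 3.5 with $H=H_{j+1}/2$, and set
$$\mathcal C_{j+1}=\xi_j+\frac{\mathcal N_j-\mathcal N_j}n,\qquad r_{j+1}=r_j+\frac2n\,\rho(s_j,H_{j+1}/2).$$

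The output is $\xi=\xi_J$.

**Proposition 3.6 (Utility of RefExp).** RefExp is $\epsilon$-DP. For $P\in\mathcal T(L,M,a)$, with probability at least $1-\beta-\mathbb P(\operatorname{dist}(\bar X,\mathcal C_0)>r_0)$,

$$\|\xi-\bar X\|\le r_0+Cw\Big[\sqrt{\frac\tau n}+\tau^\gamma\Big(\frac{L+M}{n\epsilon}\Big)^q+\Big(\frac M{n\epsilon}\Big)^{\frac a{a+1}}+\frac1{n\epsilon}\Big].$$

*Sketch of proof.* After round $j$, the residual $\bar X-\xi_j$ is within $r_j$ of an element of $(\mathcal S_{s_j}-\mathcal S_{s_j})/n$. The next candidate set therefore contains a point of cost zero. Each term of the increments of $r_j$ is geometric in $j$, and is dominated by either the first or the last round. This is why the budget is concentrated at both ends. Appendix D gives the details.

The output can be turned into a *synthetic sample*. For each of the finitely many values of $\xi$, fix $Y\in\mathcal X^n$ minimizing $\|\bar Y-\xi\|$ up to $w/n$. This costs no privacy, and

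$$\|\bar Y-\bar X\|\le2\|\xi-\bar X\|+w/n. \tag{2}$$

### 3.3 Rates

**Theorem 3.7 (Statistical utility).** Let $\mathcal F$ have type $(q,w)$, with $q\neq\frac a{a+1}$. For all $n\ge1$ and $\epsilon\in(0,1]$, there is an $\epsilon$-DP probability $\hat P$ such that, for every $P\in\mathcal T(L,M,a)$, with probability at least $1-\beta$,

$$\|\hat P-P\|\le Cw\Big[\frac1{\sqrt n}+\Big(\frac L{n\epsilon}\Big)^q+\Big(\frac M{n\epsilon}\Big)^{\min(q,\frac a{a+1})}\Big].$$

See Appendix E for the proof.

**Statistical complexity.** The first term is the non-private bound (1).

**Privacy overhead.** For $q=\frac12$ and $a>1$, the overhead is of order $w\sqrt{(L+M)/(n\epsilon)}$. On a finite domain, with $\mu$ uniform and $M=0$, this gives the rate of Fitzsimons (2026) for i.i.d. samples. In general, $\log|\mathcal X|$ is replaced by a weak moment of the log-density, and $\log|\mathcal F|$ by $w^2$.

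**Proposition 3.8 (Lower bound).** Let $\mu$ be Lebesgue measure on $[0,1]$, and let $1\le M\le n\epsilon$. Every $\epsilon$-DP estimator of the distribution function has, for some $P\in\mathcal T(1,M,a)$, Kolmogorov error at least $\frac1{32}(M/(n\epsilon))^{a/(a+1)}$ with probability at least $\frac12$.

This is proved in Appendix F. Half-lines have type $(q,w_q)$ for every $q\in[\frac12,1)$, and the error $n^{-1/2}$ is unavoidable even without privacy. Hence, for $\epsilon\le1$ and $1\le M\le n\epsilon$, the minimax rank error over all quantiles on this model has exact order

$$n^{-1/2}+\big(M/(n\epsilon)\big)^{a/(a+1)}.$$

## 4 The models on which privacy is free

Now let $\mathcal P$ be any nonempty set of probabilities on $\mathcal X$. Define

$$\mathcal P^+=\{Q\text{ a probability}:\ Q\le P+P'\text{ for some }P,P'\in\mathcal P\}.$$

These are the subpopulations that make up at least half of an even mixture of two members of $\mathcal P$. The enlargement serves to exclude situations where the bulk of the data gives away the location of a rare group.

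It does not affect (E). If $\mu$ dominates $\mathcal P$ and $Q\le P+P'$, then $dQ/d\mu\le2\max(p,p')$, so

$$Q\Big(\log\frac{dQ}{d\mu}>t\Big)\le4\sup_{P\in\mathcal P}P(\log p>t-\log2). \tag{3}$$

### 4.1 Motivation: rare groups in unknown places

A small group cannot be located privately if it has too many possible positions.

**Lemma 4.1 (Packing).** Let $Q_j=(1-m)P_0+mR_j$ for $1\le j\le N$, where $P_0$ and the $R_j$ are probabilities and $m\in(0,1)$. If $N\ge4e^{4\epsilon nm}$, then for some $j$, any given $\epsilon$-DP procedure fails to identify $j$ from $X\sim Q_j^n$ with probability at least $\frac12$.

We show that such groups exist whenever the model has no good reference measure. Define

$$\Lambda(t)=\inf_\mu\ \sup_{P\in\mathcal P}\ \sup_A\big(P(A)-e^t\mu(A)\big),$$

where $\mu$ ranges over probabilities and $A$ over Borel sets.

**Lemma 4.2 (A reference measure).** If $\Lambda(k)\to0$, then some probability $\mu$ dominates $\mathcal P$ and satisfies $P(\log p>3k)\le2\Lambda(k)+2k^{-2}$ for all $P\in\mathcal P$ and all integers $k\ge1$.

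**Lemma 4.3 (Hidden groups).** Suppose that $t_l\to\infty$, $m_l\to0$, $\inf_lt_lm_l>0$ and $\Lambda(t_l)>2m_l$. After passing to a subsequence, there are distributions $P_0,P_1,\ldots\in\mathcal P$, disjoint Borel sets $B_1,B_2,\dots$, and a partition of the positive integers into sets $I_l$ of size $\lfloor e^{t_l/4}\rfloor$, such that

$$P_j(B_j)\ge m_l\quad(j\in I_l),\qquad P_0\Big(\bigcup_{j\in I_l}B_j\Big)\le m_l/2.$$

The three lemmas are proved in Appendices F and G.

### 4.2 The characterization

We say that *privacy is free* for $\mathcal F$ on a model $\mathcal Q$ if, for some $0<\epsilon<\infty$, there are $\epsilon$-DP estimators $\xi_n\in\mathbb R^{\mathcal F}$ such that

$$\sup_{P\in\mathcal Q}\mathbb P\big(\sqrt n\,\|\xi_n-\bar X\|_{\mathcal F}>\eta\big)\to0\qquad\text{for every }\eta>0. \tag{4}$$

The estimators may depend on $\mathcal F$ and $\mathcal Q$.

**Theorem 4.4 (Main result).** For every model $\mathcal P$, the following are equivalent.

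1. $\mathcal P$ satisfies (E).
2. For every uniformly Donsker class of type $(q,w)$ with $q>\frac12$, there are $\epsilon_n\to0$ and $\epsilon_n$-DP synthetic samples $Y\in\mathcal X^n$ such that $\xi_n=\bar Y$ satisfies (4) on $\mathcal P^+$.
3. Privacy is free on $\mathcal P^+$ for every VC class.
4. Privacy is free on $\mathcal P^+$ for $\mathcal F_g$, for every Borel $g:\mathcal X\to[0,1]$.

A rate $v_n$ is *attainable* for $\mathcal F$ if, for some $0<\epsilon<\infty$, there are $\epsilon$-DP estimators with $\|\xi_n-P\|=O_{\mathbb P}(v_n)$ uniformly on $\mathcal P^+$.

**Theorem 4.5 (Attainable rates).** For every model $\mathcal P$ and every $a\in(0,1]$, the following are equivalent.

1. Some probability $\mu$ dominates $\mathcal P$ with $\sup_{P\in\mathcal P}P(\log p>t)=O(t^{-a})$.
2. The rate $n^{-a/(a+1)}$ is attainable for every VC class.
3. The rate $n^{-a/(a+1)}$ is attainable for $\mathcal F_g$, for every Borel $g:\mathcal X\to[0,1]$.

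So a tail $O(1/t)$ is what root-$n$ consistency requires, and a tail $o(1/t)$ is what makes the cost of privacy vanish. Sufficiency is proved in Appendix H and necessity in Appendix I.

### 4.3 Application to quantile function estimation

One mechanism can serve all the distributions that satisfy (E) for a given $\mu$, without knowing their tails.

**Corollary 4.6.** Fix $\mu$ and $\epsilon\in(0,1]$.

(a) For every VC class, there is one sequence of $\epsilon$-DP synthetic samples such that $\sqrt n\|\bar Y-\bar X\|\to0$ in probability under every $P\ll\mu$ with $tP(\log p>t)\to0$.

(b) If $a>1$, then for every uniformly Donsker class there are $\epsilon$-DP synthetic samples satisfying (4) on $\mathcal T(L,M,a)$.

Appendix H contains the proof.

As an example, take the half-lines of $\mathbb R$, with $\mu$ the Cauchy distribution. Part (a) covers every Lebesgue density $\pi$ with $\int\pi\log_+\pi<\infty$ and $\mathbb E\log(1+|X|)<\infty$. Let $F$ be its distribution function, and let $0<v_1<v_2<1$. Suppose that $\pi$ is continuous and positive near $[F^{-1}(v_1),F^{-1}(v_2)]$. The functional delta method (van der Vaart, 1998, Lemma 21.4) then gives, for the synthetic quantiles,

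$$\sqrt n\,\big(F_Y^{-1}-F^{-1}\big)\ \rightsquigarrow\ \frac{\mathbb B}{\pi\circ F^{-1}}\qquad\text{in }\ell^\infty[v_1,v_2],$$

where $\mathbb B$ is a Brownian bridge. This is the non-private limit. The mechanism needs no bound on the support or on the density.

## 5 Conclusion

Under pure differential privacy, whether all quantiles can be estimated for free is decided by the tail of the log-likelihood. The only obstruction is a group of mass about $n^{-1/2}$ with about $e^{\sqrt n}$ possible locations. When it is absent, privacy is free for every VC class.

Two questions remain open. The first is the exact condition for all uniformly Donsker classes, for which (E) is necessary and a tail $O(t^{-a})$ with $a>1$ is sufficient. The second is whether RefExp can be made efficient for geometric classes such as half-spaces.

## References

- Asi, H. and Duchi, J. (2020). Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. *NeurIPS*.
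- Asi, H., Ullman, J. and Zakynthinou, L. (2023). From robustness to privacy and back. *ICML*.
- Bairaktari, K., Dahl, M. E. and Larsen, K. G. (2026). The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.
- Biswas, S., Dong, Y., Kamath, G. and Ullman, J. (2020). CoinPress: practical private mean and covariance estimation. *NeurIPS*.
- Blum, A., Ligett, K. and Roth, A. (2013). A learning theory approach to noninteractive database privacy. *J. ACM*.
- Bun, M., Nissim, K., Stemmer, U. and Vadhan, S. (2015). Differentially private release and learning of threshold functions. *FOCS*.
- Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.*
- Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads, I. *Proc. R. Soc. A*.
- Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
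- Dwork, C., Naor, M., Reingold, O. and Rothblum, G. (2015). Pure differential privacy for rectangle queries via private partitions. *ASIACRYPT*.
- Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, vol. II. Wiley.
- Fitzsimons, J. (2026). Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.
- Haghtalab, N., Roughgarden, T. and Shetty, A. (2020). Smoothed analysis of online and differentially private learning. *NeurIPS*.
- Hardt, M. and Rothblum, G. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.
- Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. *STOC*.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- Hopkins, S., Kamath, G., Majid, M. and Narayanan, S. (2023). Robustness implies privacy in statistical estimation. *STOC*.
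- Imola, J., Boninsegna, F., Keller, H., Aamand, A., Roy Chowdhury, A. and Pagh, R. (2025). Differentially private quantiles with smaller error. arXiv:2505.13662.
- Kaplan, H., Schnapp, S. and Stemmer, U. (2022). Differentially private approximate quantiles. *ICML*.
- Lalanne, C., Garivier, A. and Gribonval, R. (2023). Private statistical estimation of many quantiles. *ICML*; arXiv:2302.06943.
- Matoušek, J., Welzl, E. and Wernisch, L. (1993). Discrepancy and approximations for bounded VC-dimension. *Combinatorica*.
- McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.
- Muthukrishnan, S. and Nikolov, A. (2012). Optimal private halfspace counting via discrepancy. *STOC*.
- Smith, A. (2011). Privacy-preserving statistical estimation with optimal convergence rates. *STOC*.
- Steinhardt, J., Charikar, M. and Valiant, G. (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*.
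- van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Wasserman, L. and Zhou, S. (2010). A statistical framework for differential privacy. *JASA*.
- Zou, Z. (2026). Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721.

## A Proof of Lemma 3.2

We start with a covering bound, valid for the seminorm of any countable bounded class.

**Lemma A.1.** Suppose that each $Q\in\mathcal Q$ comes with a law $\nu_Q$ on $\mathcal X^b$ such that $\mathrm{KL}(\nu_Q\|\mu^b)\le I$ and $\mathbb E_{Z\sim\nu_Q}\|\bar Z-Q\|\le r$. Then $\mathcal Q$ has a net of radius $4r$, contained in $\mathcal Q$, of log-cardinality at most $2I+2$.

*Proof.* Take $N$ members that are pairwise more than $4r$ apart. Pick one, $Q$, uniformly, and draw $Z\sim\nu_Q$. By Markov's inequality, the member closest to $\bar Z$ is $Q$ with probability at least $\frac12$. The mutual information between $Q$ and $Z$ is at most $I$, so Fano's inequality gives $\frac12\log N\le I+\log2$. A maximal separated family is the required net. ∎

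Let $t=H/K$. If $t<4$, the single point $\mu$ is a net of radius $2w\le8wt^{-q}$. Assume from now on that $t\ge4$.

For the first claim, take $b=\lfloor t/4\rfloor\ge t/8$ and $\nu_Q=Q^b$. The log-cardinality is at most $2bK+2\le H$, and the radius is $4w/\sqrt b\le12w/\sqrt t$.

For a VC class, fix $q_0$ with $q<q_0<\frac12+\frac1{2d}$, and let $b$ be a power of two. Draw $b^2$ points from $Q$, and halve them recursively by Fact 2.1. This produces $b$ blocks of size $b$. The errors of the successive halvings form a geometric series, so each block is within $O(b^{-q_0})$ of the whole sample.

Let $\nu_Q$ be the law of a uniformly chosen block. By (1), $\mathbb E_{\nu_Q}\|\bar Z-Q\|=O(b^{-q_0})$. A union bound over tuples of indices gives $\nu_Q\le b^{2b}Q^b$. Since the block is uniform,

$$\mathbb E_{\nu_Q}\sum_{i\le b}\log\frac{dQ}{d\mu}(Z_i)=b\,\mathrm{KL}(Q\|\mu).$$

Hence $\mathrm{KL}(\nu_Q\|\mu^b)\le b(K+2\log b)$. Lemma A.1 yields a net of radius $O(b^{-q_0})$ and log-cardinality at most $4Kb(1+\log b)$. Choose the largest $b$ with $4b(1+\log b)\le t$. Then $b$ has order $t/\log t$, and the radius is $O(t^{-q})$. ∎

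## B Proof of Lemma 3.3

Write $E=E(s,K)$. This set is permutation invariant. It is Borel, because $\mathcal F$ is countable and $\mathcal K_{4K}$ is totally bounded. It is empty for $s=1$, so let $s=2m$.

Suppose that $\mu^s(E)>e^{-Ks}$, and draw $Z$ from $\nu=\mu^s(\cdot\mid E)$. Let $Q$ be the conditional law of $Z_{m+1}$ given $Z_1,\dots,Z_m$. By exchangeability, it is also the conditional law of every $Z_i$ with $i>m$. The chain rule and convexity give

$$Ks>\mathrm{KL}(\nu\|\mu^s)\ge\sum_{i>m}\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z_i\mid Z_{<i})\,\|\,\mu\big)\ge m\,\mathbb E\,\mathrm{KL}(Q\|\mu).$$

So $Q\in\mathcal K_{4K}$ with probability greater than $\frac12$.

Let $U$ and $V$ be the empirical measures of the first and second halves of $Z$. Given the unordered sample, the first half is a sample without replacement. Fact 2.2 and (1) give $\mathbb E\|U-\bar Z\|\le w/\sqrt m$. Moreover,

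$$Q-U=\mathbb E[V-U\mid Z_1,\dots,Z_m],\qquad V-U=2(\bar Z-U).$$

By Jensen's inequality, $\mathbb E\|Q-\bar Z\|\le3w/\sqrt m<4.5\,w/\sqrt s$. So $\|Q-\bar Z\|\le9w/\sqrt s$ with probability greater than $\frac12$.

Both events occur together with positive probability. This contradicts $Z\in E$. ∎

## C Proofs of Lemmas 3.4 and 3.5

**Lemma 3.4.** Let $\ell_i=\log p(X_i)$, ranked as $\ell_{(1)}\ge\dots\ge\ell_{(n)}$. Each $\ell_i$ is stochastically dominated by $L+MU_i^{-1/a}$, with $U_i$ uniform. Take $C_0\ge(4/\beta)^{1/a}$. By Fact 2.3, with probability at least $1-\beta/4$,

$$\ell_{(s)}\le L+M\Big(\frac{4n}{\beta s}\Big)^{1/a}\le K_s\qquad\text{for all }s. \tag{5}$$

Call an index set $T$ *bad* if its size $s$ is a power of two, $\max_{i\in T}\ell_i\le K_s$, and $X_T\in E(s,3K_s)$. By a change of measure and Lemma 3.3, a given $T$ is bad with probability at most $e^{sK_s}e^{-3sK_s}$. There are $\binom ns\le e^{sK_s}$ sets of size $s$. So a bad set exists with probability at most $\sum_{s\ge1}e^{-C_0s}$, which is below $\beta/4$ for large $C_0$.

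Suppose that (5) holds and that no set is bad. Sort any $2^k-1$ indices by decreasing $\ell_i$, and cut them into consecutive blocks of sizes $1,2,\dots,2^{k-1}$. The block of size $s$ is preceded by $s-1$ indices, so its values are at most $\ell_{(s)}\le K_s$. As it is not bad, it lies outside $E(s,3K_s)$. ∎

**Lemma 3.5.** Write $s=2^k$. For $1\le i\le k$, put $b_i=s2^{-i}$ and $h_i=c2^{-\gamma i}H$, so that $\sum_ih_i\le H$. Take a net of $\mathcal K_{12K_{b_i}}$ of log-cardinality at most $h_i$ and radius $w\min\{2,(12K_{b_i}/h_i)^q\}$.

Form all sums $\sum_ib_iz_i$, with $z_i$ in the $i$-th net. There are at most $e^H$ of them. By regularity, they approximate $\mathcal S_s$ within

$$w\sum_{i=1}^k\Big(9\sqrt{b_i}+b_i\min\{2,(12K_{b_i}/h_i)^q\}\Big).$$

We use two elementary bounds: $\min\{1,(x+y)^q\}\le x^q+y^{q'}$ for $x,y\ge0$, and $\log^q(e/v)\le Cv^{-(1-q)/2}$ for $0<v\le1$. The $i$-th summand is then at most $C$ times

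$$2^{-i/2}\sqrt s+2^{-i(1-\frac{1-q}2-\gamma q)}\,s\,u^{-\frac{1-q}2}\Big(\frac LH\Big)^q+2^{-i(1-\frac{q'}a-\gamma q')}\,s\Big(\frac{Mu^{-1/a}}H\Big)^{q'}.$$

By the choice of $\gamma$, all three terms decrease geometrically in $i$. ∎

## D Proof of Proposition 3.6

**Privacy.** The cost $D_j(\cdot,\xi)$ is either constant or the Hamming distance to a fixed Borel set. It therefore has sensitivity at most 1. Its sublevel sets are analytic, hence universally measurable. The set $\mathcal C_j$ depends on the data only through earlier outputs, and $\sum_j\epsilon_j\le\epsilon$.

**Induction.** If $s_{\min}>n$, the error is at most $2w\le2ws_{\min}/n$, which is enough. Otherwise, fix a regular $x$ with $\operatorname{dist}(\bar x,\mathcal C_0)\le r_0$.

We have $\log|\mathcal C_j|\le H_j$ for all $j$. For $j=0$ this follows from $s_0>\tau n/2$ and $\epsilon_0\ge c\epsilon$. For $j\ge1$ it holds by construction.

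Suppose that $\mathcal C_j$ contains a point within $r_j$ of $\bar x$. This point has cost zero. So $D_j(x,\xi_j)<s_j$, except with probability $e^{H_j-\epsilon_js_j/2}=e^{-H_j}$. On this event, there is a regular $x'$ with $\|\bar x'-\xi_j\|\le r_j$ that agrees with $x$ outside a set $T$ of exactly $s_j-1$ indices. Then

$$\bar x-\xi_j=(\bar x'-\xi_j)+\frac1n\Big(\sum_{i\in T}\delta_{x_i}-\sum_{i\in T}\delta_{x'_i}\Big).$$

Both sums belong to $\mathcal S_{s_j}$. If $j<J$, it follows that $\mathcal C_{j+1}$ contains a point within $r_{j+1}$ of $\bar x$. If $j=J$, it follows that

$$\|\bar x-\xi_J\|\le r_J+2ws_{\min}/n\le r_J+Cw\Big(u_*+\frac1{n\epsilon}\Big).$$

Finally, $H_j\ge\frac14cC_12^{(J-j)/2}$, so $\sum_je^{-H_j}\le\beta/2$ for large $C_1$. Lemma 3.4 accounts for the other $\beta/2$.

**The final radius.** We may assume $J\ge1$, in which case $s_0\le\tau n$. Put $u_j=s_j/n$. Since $H_{j+1}\ge H_j/4$, Lemma 3.5 gives

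$$r_{j+1}-r_j\le Cw\Big[\sqrt{\frac{u_j}n}+u_j^{(1-q)/2}\Big(\frac L{n\epsilon_j}\Big)^q+u_j^\lambda\Big(\frac M{n\epsilon_j}\Big)^{q'}\Big].$$

Using $u_j\le\tau2^{-j}$ and $\epsilon_j\ge c\epsilon2^{-\gamma j}$, the first two terms sum to at most $C\sqrt{\tau/n}+C\tau^\gamma(L/(n\epsilon))^q$. The third term vanishes if $M=0$. Otherwise there are two cases.

- If $\lambda>0$, then $q'=q$, and the same two bounds give a sum of at most $C\tau^\gamma(M/(n\epsilon))^q$.
- If $\lambda<0$, use $u_j\ge u_*2^{J-j}$ and $\epsilon_j\ge c\epsilon2^{-\gamma(J-j)}$ instead. The sum is at most $Cu_*^\lambda(M/(n\epsilon))^{q'}=Cu_*$. ∎

## E Proof of Theorem 3.7

If $\max(L,M)>n\epsilon$, return $\mu$, whose error is at most $2w$. Otherwise, discard at most half of the data so that $n+1$ is a power of two.

Run RefExp with $\beta/3$ in place of $\beta$, and with $\tau=1$. Let $\mathcal C_0$ be the net of $\mathcal S_{n+1}$ for $H=cn\epsilon/8$, divided by $n$. Every regular dataset is within

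$$r_0=\frac{\rho(n+1,H)}n\le Cw\Big[\frac1{\sqrt n}+\Big(\frac L{n\epsilon}\Big)^q+\Big(\frac M{n\epsilon}\Big)^{q'}\Big]$$

of $\mathcal C_0$. Note that $q'\ge\min(q,\frac a{a+1})$. By (1), $\|\bar X-P\|\le3w/(\beta\sqrt n)$ with probability at least $1-\beta/3$. Proposition 3.6, Lemma 3.4 and (2) now give the result for $\hat P=\bar Y$. ∎

## F Proofs of Lemma 4.1 and Proposition 3.8

**Lemma 4.1.** Draw $X^0\sim P_0^n$. Obtain $X\sim Q_j^n$ by independently redrawing each entry from $R_j$ with probability $m$. More than $4nm$ entries are redrawn with probability at most $\frac14$. By group privacy, the procedure $\hat\jmath$ satisfies

$$\mathbb P(\hat\jmath(X)=j)\le\tfrac14+e^{4\epsilon nm}\,\mathbb P(\hat\jmath(X^0)=j).$$

The average of the right side over $j$ is at most $\frac12$. ∎

**Proposition 3.8.** Let $m=u_*/16$ and $N=\lceil4e^{4\epsilon nm}\rceil$. Take $P_0=\mu$, and let $R_j$ be uniform on the $j$-th of $N$ equal intervals.

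We check that $Q_j\in\mathcal T(1,M,a)$. Its log-density can exceed 1 only on the $j$-th interval, and only if $mN>1$. In that case the interval has mass at most $2m\le u_*$. Put $t_*=n\epsilon u_*=Mu_*^{-1/a}\ge1$. The log-density is at most $\log N\le\log5+t_*/4\le1+t_*$. For $t\le t_*$ we have $(M/t)^a\ge u_*$, which proves the claim.

The $Q_j$ are at Kolmogorov distance $m$ from one another. An error below $m/2$ therefore identifies $j$, and Lemma 4.1 applies. ∎

## G Proofs of Lemmas 4.2 and 4.3

**Lemma 4.2.** Put $\delta_k=\Lambda(k)+k^{-2}$. Choose $\mu_k$ such that $P(A)\le e^k\mu_k(A)+\delta_k$ for all $P\in\mathcal P$ and all $A$. With $\mu=\sum_{k\ge1}2^{-k}\mu_k$,

$$P(A)\le(2e)^k\mu(A)+\delta_k .$$

Since $\delta_k\to0$, we get $P\ll\mu$. For $A=\{p>e^{3k}\}$, we have $(2e)^k\mu(A)\le P(A)/2$, and so $P(A)\le2\delta_k$. ∎

**Lemma 4.3.** Pass to a subsequence with $t_1>0$, $t_{l+1}\ge t_l+4$ and $4e^{-t_l/2}\le m_l$. Let the $I_l$ be consecutive intervals of the stated sizes. Then every $j\in I_l$ satisfies $j\le2e^{t_l/4}$.

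Start from any $P_0\in\mathcal P$. Given $P_0,\dots,P_{j-1}$, with $j\in I_l$, apply the definition of $\Lambda(t_l)$ to their average $\mu_j$. It yields $P_j\in\mathcal P$ and a set $A_j$ with

$$P_j(A_j)>e^{t_l}\mu_j(A_j)+2m_l .$$

In particular $\mu_j(A_j)\le e^{-t_l}$. Hence $P_i(A_j)\le je^{-t_l}\le2e^{-3t_l/4}$ for every $i<j$.

The sets $B_j=A_j\setminus\bigcup_{i>j}A_i$ are disjoint. For $j\in I_l$,

$$P_j(B_j)\ge2m_l-\sum_{l'\ge l}2e^{-t_{l'}/2}\ge2m_l-4e^{-t_l/2}\ge m_l .$$

Likewise, $P_0(\bigcup_{j\in I_l}B_j)\le2e^{-t_l/2}\le m_l/2$. ∎

## H Sufficiency in Theorems 4.4 and 4.5, and proof of Corollary 4.6

In Theorem 4.5, statement 1 and (3) give $\mathcal P^+\subset\mathcal T(1,M,a)$ for some $M$. A VC class has a type with $q>\frac12\ge\frac a{a+1}$, so Theorem 3.7 yields statement 2. Statement 3 is a special case.

In Theorem 4.4, the implications $2\Rightarrow3\Rightarrow4$ follow from Fact 2.1 and Lemma 3.2. To prove $1\Rightarrow2$, we need an initial set that is accurate below the sampling error.

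**Lemma H.1 (Initialization).** Let $\mathcal F$ be uniformly Donsker, and let $\mathcal T=\mathcal T(L,M,a)$. Assume either that $a>1$, or that $a=1$ and $\mathcal F$ has a type with $q>\frac12$. For all $h,\eta>0$ and all large $n$, there is a set $\mathcal C_0$ with $\log|\mathcal C_0|\le hn$ and

$$\sup_{P\in\mathcal T}\mathbb P\big(\operatorname{dist}(\bar X,\mathcal C_0)>\eta/\sqrt n\big)\le\eta .$$

*Proof.* For $|\varphi|\le1$, we have $P\varphi^2\le t\,\mu\varphi^2+P(p>t)$. The last term tends to zero uniformly on $\mathcal T$ as $t\to\infty$. So a fine enough cover of $\mathcal F$ in $L_2(\mu)$ is fine in every $L_2(P)$.

Fix a small $\eta'>0$. By the uniform Donsker property, there are a finite $\mathcal F_0\subset\mathcal F$ and a map $f\mapsto f_0\in\mathcal F_0$ such that $\mathcal G=\{f-f_0:f\in\mathcal F\}$ satisfies

$$\sup_{P\in\mathcal T}\mathbb E_{Z\sim P^b}\|\bar Z-P\|_{\mathcal G}\le\eta'/\sqrt b\qquad\text{for all large }b. \tag{6}$$

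We claim that, for large $n$, the model $\mathcal T$ has a net $\mathcal N$ for $\|\cdot\|_{\mathcal G}$ of radius $\eta/(3\sqrt n)$ and log-cardinality at most $hn/2$.

- If $a>1$, then $\mathcal T\subset\mathcal K_K$ for some finite $K\ge1$. Apply Lemma A.1 with $b=\lfloor hn/(8K)\rfloor$ and $\nu_P=P^b$. The radius is $4\eta'/\sqrt b$, which suffices when $\eta'$ is small.
- If $a=1$, condition $P$ on $\{\log p\le L+n\}$. This moves $P$ by at most $M/n$, and the result has relative entropy $O(\log n)$. Definition 3.1 gives a net of radius $O((\log n/n)^q)=o(n^{-1/2})$. It remains to note that $\|\cdot\|_{\mathcal G}\le2\|\cdot\|_{\mathcal F}$.

Let $\mathcal C_0$ consist of the maps

$$f\mapsto v(f_0)+z(f)-z(f_0),\qquad z\in\mathcal N,\quad v\in\{0,\tfrac1n,\dots,1\}^{\mathcal F_0}.$$

Its log-cardinality is at most $hn/2+O(\log n)$, and

$$\operatorname{dist}(\bar X,\mathcal C_0)\le\frac1n+\|\bar X-P\|_{\mathcal G}+\frac\eta{3\sqrt n}.$$

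If also $\eta'\le\eta^2/3$, Markov's inequality and (6) finish the proof. ∎

Now let $\mathcal F$ be as in statement 2 of Theorem 4.4.

**Claim.** For all $\epsilon,\eta\in(0,1]$, there is $M>0$ with the following property. For every $L\ge1$ and all large $n$, some $\epsilon$-DP synthetic sample satisfies

$$\sup_{P\in\mathcal T(L,M,1)}\mathbb P\big(\sqrt n\|\bar Y-\bar X\|>\eta\big)\le\eta .$$

*Proof.* Apply Proposition 3.6 with $a=1$ and $\beta=\eta/2$. Its constant does not depend on $L$, $M$ or $\tau$. Choose $\tau$ and $M$ such that $Cw(\sqrt\tau+\sqrt{M/\epsilon})\le\eta/8$. Initialize by Lemma H.1, with $h=c\tau\epsilon/8$ and with $\eta/8$ in place of $\eta$. Since $q>\frac12$, the other terms of Proposition 3.6 are $o(n^{-1/2})$. Thus $\sqrt n\|\xi-\bar X\|\le\eta/4+o(1)$ with probability at least $1-\eta$, and (2) concludes. ∎

**Theorem 4.4, $1\Rightarrow2$.** By (E) and (3), for every $M>0$ there is $L$ with $\mathcal P^+\subset\mathcal T(L,M,1)$. The Claim with $\epsilon=\eta=1/l$ therefore holds on $\mathcal P^+$ for all $n\ge n_l$, where $n_l$ may be taken strictly increasing. Use the $l$-th mechanism when $n_l\le n<n_{l+1}$. ∎

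**Corollary 4.6(a).** For each $l\ge1$, apply the Claim with budget $\epsilon2^{-l-1}$ and $\eta=1/l$, obtaining $M_l$. Let $L$ tend to infinity with $n$, slowly enough for the Claim to remain valid. Call the resulting sample $Y^l$; for small $n$, take it constant.

Every $P$ in the statement belongs to $\mathcal T(L,M_l,1)$ for large $L$. Hence, for each $l$ and all large $n$, we have $\sqrt n\|\bar Y^l-\bar X\|\le1/l$ with probability at least $1-1/l$.

Compute $Y^1,\dots,Y^n$, and select one of them by the exponential mechanism with budget $\epsilon/2$ and cost $n\|\bar Y^l-\bar X\|$. The total budget is at most $\epsilon$. The selected sample has an error within $O_{\mathbb P}(\log n/n)$ of the smallest one. ∎

**Corollary 4.6(b).** Use $q=\frac12$, which Lemma 3.2 allows, and initialize by Lemma H.1. After multiplication by $\sqrt n$, the bound of Proposition 3.6 is

$$\eta+Cw\big(\sqrt\tau+\tau^\gamma\sqrt{(L+M)/\epsilon}\big)+o(1).$$

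For any fixed $\beta$, this is made arbitrarily small by the choice of $\eta$ and $\tau$. Apply (2), and diagonalize over $n$ as above. ∎

## I Necessity in Theorems 4.4 and 4.5

Suppose first that $(t_l,m_l)$ satisfy the hypotheses of Lemma 4.3, and take the objects it provides. Define $g=1/j$ on $B_j$, and $g=0$ outside these sets. Then

$$B_j=\{g\le1/j\}\setminus\{g\le1/(j+1)\}.$$

Any estimator for $\mathcal F_g$ thus gives, by subtraction, estimates $\xi_n(B_j)$ with at most twice its error.

For $j\in I_l$, put

$$Q_j=(1-m_l)P_0+m_lP_j(\cdot\mid B_j).$$

Since $P_j(B_j)\ge m_l$, we have $Q_j\le P_0+P_j$, so $Q_j\in\mathcal P^+$. Also $Q_j(B_j)\ge m_l$, while $Q_j(B_i)\le m_l/2$ for every other $i\in I_l$. Estimating all these masses with error below $m_l/4$ therefore identifies $j$.

Fix any $\epsilon$ and any sequence of $\epsilon$-DP estimators, and let $n_l=\lfloor t_l/(32\epsilon m_l)\rfloor$. For large $l$, we have $4e^{4\epsilon n_lm_l}\le4e^{t_l/8}\le|I_l|$. Lemma 4.1 then gives some $j\in I_l$ such that, under $Q_j$,

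$$\mathbb P\Big(\max_{i\in I_l}|\xi_{n_l}(B_i)-Q_j(B_i)|\ge m_l/4\Big)\ge\frac12 . \tag{7}$$

**Theorem 4.4, $4\Rightarrow1$.** If (E) fails, Lemma 4.2 shows that $k\Lambda(k)$ does not tend to zero. We can therefore take $m_l=\kappa/t_l$, for some $\kappa>0$ and some $t_l\to\infty$. Then

$$m_l\sqrt{n_l}\to\sqrt{\kappa/(32\epsilon)}>0 .$$

Under $Q_j$, the empirical masses satisfy

$$\mathbb E\max_{i\in I_l}|\bar X(B_i)-Q_j(B_i)|^2\le\frac1{n_l}\sum_{i\in I_l}Q_j(B_i)\le\frac{2m_l}{n_l}=o(1/n_l).$$

If (4) held for $\mathcal F_g$ on $\mathcal P^+$, the maximum in (7) would be $o_{\mathbb P}(n_l^{-1/2})=o_{\mathbb P}(m_l)$, uniformly in $j$. This contradicts (7). ∎

**Theorem 4.5, $3\Rightarrow1$.** If statement 1 fails, Lemma 4.2 shows that $k^a\Lambda(k)$ is unbounded. Choose $t_l\to\infty$ with $t_l^a\Lambda(t_l)\to\infty$. Put $m_l=\kappa_lt_l^{-a}$, where $\kappa_l\to\infty$ slowly enough that $m_l\to0$ and $2m_l<\Lambda(t_l)$. Since $a\le1$, the hypotheses of Lemma 4.3 hold. Moreover,

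$$n_l^{-a/(a+1)}\sim(32\epsilon\kappa_l)^{a/(a+1)}\,t_l^{-a}=o(m_l).$$

By (7), the rate $n^{-a/(a+1)}$ is not attainable for $\mathcal F_g$. ∎
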